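# Storage capacity of a perceptron for Gaussian patterns with general correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the storage capacity of a perceptron, for every stability $\kappa\ge0$, when the $pN$ components of the patterns are centred and jointly Gaussian. No structure is assumed for their covariance; it suffices that its eigenvalues stay between two positive constants. The threshold is sharp and is given by a variational formula over two matrices. The proof is rigorous and uses no replicas. Independent, identically distributed inputs give the known results as special cases. In general the overlaps between the patterns do not determine the capacity.

---

A perceptron with $N$ inputs can store $p=\alpha N$ random patterns up to $\alpha_c=2$. Cover (1965) obtained this number by counting dichotomies, and Gardner (1988) extended it to a prescribed stability $\kappa\ge0$ with the replica method. Her formula has since been proved (Shcherbina and Tirozzi 2003, Stojnic 2013).

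Correlations that involve the outputs change the capacity. After earlier work by Fontanari and Meir (1989), López, Schröder and Opper (1995) studied Gaussian patterns in groups with a common overlap $R$. For pairs at $\kappa=0$ their replica symmetric result is
$$\alpha_c^{-1}=\frac14+\frac{\arccos R}{2\pi}.\tag{1}$$
Rotondo *et al* (2020) treated such groups by counting, and Wakhloo *et al* (2023) gave a replica formula for any correlation matrix $C$ between the patterns. At $\kappa=0$ the threshold for any $C$ follows rigorously from Gordon (1988) and Amelunxen *et al* (2014). Oymak and Tropp (2018) extended it to linear mixtures of independent non-Gaussian variables.

In these works the covariance of the patterns is $C_{\mu\nu}\delta_{ij}$, so all inputs are independent and see the same correlations. Spatial correlations were treated with replicas by Monasson (1992). The widest rigorous tool known to us is the extension of Gordon's comparison by Mallory *et al* (2025); see also Akhtiamov *et al* (2024). It requires a covariance of the form $\sum_l C^{(l)}_{\mu\nu}T^{(l)}_{ij}$ with positive semidefinite factors. This form excludes a simple time series such as $\xi^{\mu+1}=A\xi^\mu+\text{noise}$ with a non-symmetric matrix $A$. In this letter we obtain the capacity without assuming any such form.

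We absorb the outputs into the patterns and collect the patterns as the rows of a centred Gaussian $p\times N$ matrix $\Xi$. A coupling vector $J$ produces the fields $(\Xi J)_\mu$. Let $\Sigma$ be the $pN\times pN$ covariance matrix of the entries. We let $p\to\infty$ and assume, for a constant $\Lambda\ge1$ and all unit vectors $\lambda\in\mathbb R^p$, $J\in\mathbb R^N$,
$$\Lambda^{-1}\le N/p\le\Lambda,\qquad \Sigma\succeq\Lambda^{-1},\qquad \operatorname{Var}(\lambda\cdot\Xi J)\le\Lambda,\qquad \|\Sigma\|=o(p).\tag{2}$$
The last three conditions hold if the spectrum of $\Sigma$ lies in $[\Lambda^{-1},\Lambda]$. This covers the time series above, with white noise, whenever $\|A\|$ stays below a constant less than 1. The third condition alone implies $\|\Sigma\|\le\Lambda p$, so the fourth excludes only the largest possible order.

For positive definite $N\times N$ matrices $Q,H$ put $\mathcal S(Q)=\mathbb E\,\Xi Q\Xi^T$ and
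$$D_\kappa(Q,H)=\mathbb E\max_{\lambda\in\mathbb R_+^p}\big\{2\lambda\cdot(\kappa\mathbf 1+y)-\lambda\cdot\mathcal S(H)\lambda\big\},\qquad y\sim\mathcal N(0,\mathcal S(Q)),\tag{3}$$
where $\mathbf 1=(1,\dots,1)$. We define the *load* as
$$\ell(\kappa)=\inf_{Q\succ0,\ \operatorname{tr}Q=1}\ \sup_{H\succ0}\ \frac{D_\kappa(Q,H)}{\operatorname{tr}QH^{-1}}.\tag{4}$$

**Theorem.** *Assume (2), and fix $\kappa\ge0$ and $\varepsilon>0$. The following hold with probability tending to 1.*

*(i) If $\ell(\kappa)\le1-\varepsilon$, some unit vector $J$ has all $p$ fields larger than $\kappa$.*

*(ii) If $\ell(\kappa)\ge1+\varepsilon$, no unit vector $J$ has all $p$ fields at least $\kappa$.*

It is useful to look at the known cases before the proof. The Cauchy–Schwarz inequality gives
$$\operatorname{tr}H\ \operatorname{tr}QH^{-1}\ge(\operatorname{tr}Q^{1/2})^2,\tag{5}$$
with equality for $H\propto Q^{1/2}$. For the covariance $C_{\mu\nu}\delta_{ij}$ we have $\mathcal S(Q)=C\operatorname{tr}Q$. The largest value of $(\operatorname{tr}Q^{1/2})^2$ at unit trace is $N$, so $\ell=\alpha/\alpha_c$ with
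$$\alpha_c^{-1}=\frac1p\,\mathbb E\max_{\lambda\ge0}\{2\lambda\cdot(\kappa\mathbf 1+y)-\lambda\cdot C\lambda\},\qquad y\sim\mathcal N(0,C).\tag{6}$$
For $C=1$ this is Gardner's formula, and for pairs it gives (1), as we check at the end. A spatial factor $T_{ij}$ in place of $\delta_{ij}$ drops out at $\kappa=0$: substitute $T^{1/2}QT^{1/2}$ and $T^{1/2}HT^{1/2}$ for $Q$ and $H$.

We now prepare the proof. Put $X=\Xi/\sqrt p$, $S(Q)=\mathbb E XQX^T$ and $S^*(P)=\mathbb EX^TPX$. For positive semidefinite arguments, (2) gives
$$\frac{\operatorname{tr}Q}{\Lambda p}\preceq S(Q)\preceq\frac{\Lambda\operatorname{tr}Q}{p},\tag{7}$$
and the same bounds hold for $S^*$. A union bound over nets of the two unit spheres gives a constant $C_0$ with
$$\mathbb P(\|X\|>x)\le e^{-cpx^2}\qquad(x\ge C_0).\tag{8}$$
From here on $c,C$ denote positive constants independent of $p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm. We use Gaussian concentration, the Gaussian Poincaré inequality and Sudakov's inequality in their standard forms (Boucheron *et al* 2013).

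The main step is the ground state energy for an arbitrary convex cost. Fix $L>0$ and $\tau\ge0$, and let $T=1+\Lambda(\tau^2+\Lambda L^2)$. Let $f:\mathbb R^p\to\mathbb R$ be convex and $L$-Lipschitz, with conjugate $f^*$. Let $\gamma_0\sim\mathcal N(0,\Gamma_0)$ be independent of $X$, where $\Gamma_0$ is $\tau^2/p$ times the $N\times N$ identity. With $h\sim\mathcal N(0,S(Q))$, define
$$\Phi=\min_{u\in\mathbb R^N}\{f(Xu)+\tfrac12|u|^2-\gamma_0\cdot u\},$$
$$F(Q,H)=\mathbb E\max_v\{v\cdot h-\tfrac12v\cdot S(H)v-f^*(v)\}+\tfrac12\operatorname{tr}\big(Q-QH^{-1}-H\Gamma_0\big).\tag{9}$$

**Proposition.** *We have $\Phi-\mathbb E\Phi\to0$ in probability. Moreover, with errors uniform in $f$ and $Q$:*

*(a) For every $Q\succ0$ with $\operatorname{tr}Q\le T$ there is $H\succ0$ such that $\mathbb E\Phi=F(Q,H)+o(1)$.*

*(b) If $\tau>0$, there is $Q\succ0$ with $\operatorname{tr}Q\le T$ such that $\mathbb E\Phi\ge\sup_{H\succ0}F(Q,H)-o(1)$.*

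We interpolate between $X$ and independent Gaussian fields along a path chosen self-consistently. This idea comes from the adaptive interpolation of Barbier and Macris (2019). The hypotheses have precedents in spectral theory, where (7) is the flatness condition of Ajanki *et al* (2019) and $\|\Sigma\|$ is the small parameter of Bandeira *et al* (2023). The result can be viewed as a counterpart, for convex optimization, of Lehner's (1999) formula for the edge of a spectrum.

*Proof of the proposition.* We may assume that $f$ is smooth and $\nabla^2f\preceq L_1$ for a constant $L_1\ge1$. Indeed, a Moreau envelope followed by a narrow mollification achieves this and changes $f$ uniformly by at most $L^2/L_1$. Then $\Phi$ and $F$ change by at most the same amount, and we let $L_1\to\infty$ after $p\to\infty$.

Take $Q,H\succeq0$ and nondecreasing paths $\Gamma_t,B_t$ of $N\times N$ matrices, $0\le t\le1$, starting at $\Gamma_0$ and $0$. Consider
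$$\mathcal V=\min_u\max_v\Big\{\tfrac12u\cdot(1+B_t)u-\gamma\cdot u+v\cdot(Yu+y)-\tfrac t2v\cdot S(H)v-f^*(v)\Big\},\tag{10}$$
where $Y=\sqrt{1-t}\,X$, $y=\sqrt t\,h$ and $\gamma\sim\mathcal N(0,\Gamma_t)$ are independent. The unique saddle point $w=(u,v)$ solves
$$(1+B_t)u=\gamma-Y^Tv,\qquad v=\nabla f(Yu+y-tS(H)v).$$
Thus $|v|\le L$ and $|u|\le|\gamma|+L\|X\|$. Eliminating $u$ leaves an equation $v=\nabla f(b-Pv)$ with $P\succeq0$. Since $1+\nabla^2f\,P$ is invertible, $w$ is continuously differentiable in all the data.

By strong convexity and concavity, $w$ is $L_1$-Lipschitz in $(\gamma,y)$. The gradients of $\mathcal V$ in $\gamma$, $y$ and $Y$ are $-u$, $v$ and $vu^T$. The response matrices
$$U=\partial u/\partial\gamma\succeq0,\qquad W=\partial v/\partial y\succeq0,\qquad K=\partial v/\partial\gamma=-(\partial u/\partial y)^T$$
have norm at most $L_1$. At $t=0$ we have $\mathcal V=\Phi$, and the Poincaré inequality gives $\operatorname{Var}\Phi\le(\Lambda L^2+\tau^2)\mathbb E|u|^2/p\to0$.

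We choose the paths so that
$$\dot\Gamma_t=S^*(\mathbb E\,vv^T),\qquad\dot B_t=S^*(\mathbb EW).\tag{11}$$
Write $\hat H=(1+B_1)^{-1}$ and $\tilde\Gamma=\Gamma_0+S^*(\mathbb E\,vv^T|_{t=1})$. In the two parts of the proposition we require in addition
$$\text{(a)}\quad Q\text{ as given},\quad H=\hat H;\qquad\qquad\text{(b)}\quad Q=\hat H\Gamma_1\hat H,\quad H\tilde\Gamma H=Q.\tag{12}$$

These requirements can be met for each $p$. Consider the quadruples $(Q,H,\Gamma,B)$ as above with the following bounds:

- $\operatorname{tr}Q\le T$, with $Q$ held fixed in case (a);
- $\|H\|\le1$ in case (a), and $\|H\|\le\sqrt{pT}/\tau$ in case (b);
- $\Gamma$ and $B$ are Lipschitz in operator norm with constants $\Lambda L^2/p$ and $\Lambda L_1$.

They form a compact convex set in the uniform topology. Define new paths by integrating the right sides of (11), and new $Q,H$ by (12). In case (b) the new $H$ is $\tilde\Gamma^{-1/2}(\tilde\Gamma^{1/2}Q\tilde\Gamma^{1/2})^{1/2}\tilde\Gamma^{-1/2}$. This map preserves the set, by (7), $\operatorname{tr}\Gamma_1\le T$ and $\tilde\Gamma\succeq\tau^2/p$. It is continuous because $v$ and $W$ are bounded and continuous. Schauder's theorem gives a fixed point. There the paths are continuously differentiable and $Q,H\succ0$.

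Next we differentiate $\mathbb E\mathcal V$ along these paths. Diagonalizing $\Sigma$, write $X=\sum_kg_kX_k$ with independent standard normal $g_k$. The matrices $X_k$ are orthogonal in the Frobenius product, and $\|X_k\|_F^2\le\nu^2:=\|\Sigma\|/p\to0$. Put
$$Z_k=\begin{pmatrix}0&X_k^T\\X_k&0\end{pmatrix},\qquad M=\sum_k(Z_kw)(Z_kw)^T=\begin{pmatrix}S^*(vv^T)&M_{21}^T\\M_{21}&S(uu^T)\end{pmatrix}.$$
To first order, a change $dY$ acts on $w$ like the changes $d\gamma=-dY^Tv$ and $dy=dY\,u$. Hence the second derivatives of $\mathcal V$ in the directions $dY=X_k$ sum to
$$\langle W,M_{22}\rangle-\langle U,M_{11}\rangle-2\langle K,M_{21}\rangle.$$
Gaussian integration by parts now yields
$$\begin{aligned}2\frac{d}{dt}\mathbb E\mathcal V=\mathbb E\big[&-\langle W,M_{22}\rangle+\langle U,M_{11}\rangle+2\langle K,M_{21}\rangle\\&+\langle W,S(Q)\rangle-\langle U,\dot\Gamma_t\rangle+u\cdot\dot B_tu-v\cdot S(H)v\big].\end{aligned}$$
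By (11), $\dot\Gamma_t=\mathbb EM_{11}$ and $\mathbb E\,u\cdot\dot B_tu=\langle\mathbb EW,\mathbb EM_{22}\rangle$. Also $\mathbb EM_{21}=0$, because $M_{21}$ is bilinear in $u,v$ and the symmetry $(X,\gamma)\mapsto(-X,-\gamma)$ sends $(u,v)$ to $(-u,v)$. The response matrices have Frobenius norm at most $C\sqrt p$, so
$$\Big|2\frac d{dt}\mathbb E\mathcal V-\langle Q,\dot B_t\rangle+\langle H,\dot\Gamma_t\rangle\Big|\le C\sqrt p\ \mathbb E\|M-\mathbb EM\|_F.\tag{13}$$

We therefore need concentration only for $M$, and none for the response matrices. The variance bound in (2) gives $M\preceq\Lambda|w|^2/p$. The covariances of $\gamma$ and $y$ are at most $C/p$. Let $\partial_l$ run over the derivatives in all the standard normal variables that generate $X,\gamma,h$. Since $w$ is Lipschitz in $(\gamma,y)$, these bounds imply
$$\sum_l(\partial_lw)(\partial_lw)^T\preceq C(1+|w|^2)/p.$$
The derivative $\partial_lM$ is the image of $\partial_lw$ under the linear map $x\mapsto\sum_k(Z_kx)(Z_kw)^T$, plus the transpose of that image. The squared Hilbert–Schmidt norm of this map is
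$$\sum_{k,k'}\operatorname{tr}(Z_kZ_{k'})\,(Z_kw\cdot Z_{k'}w)\le2\nu^2\operatorname{tr}M\le C\nu^2|w|^2.$$
Applying the Poincaré inequality to each entry of $M$, and using (8), we find
$$\mathbb E\|M-\mathbb EM\|_F^2\le\frac{C\nu^2}p\,\mathbb E(1+|w|^2)^2\le\frac{C\nu^2}p.$$
The right side of (13) is thus $O(\nu)$, uniformly in $t,Q,H$.

At $t=1$ the problem (10) decouples, and its $u$ part has mean $-\frac12\operatorname{tr}\Gamma_1\hat H$. Integration of (13) gives the sum rule
$$\mathbb E\Phi=F(Q,H)+\tfrac12\big[k(H)-k(\hat H)\big]+O(\nu),\qquad k(A)=\operatorname{tr}\Gamma_1A+\operatorname{tr}QA^{-1}.\tag{14}$$
In case (a) the bracket vanishes, which proves (a).

For (b) we use twice the inequality
$$2a\cdot b\le a\cdot Aa+b\cdot A^{-1}b\qquad(A\succ0).\tag{15}$$
First take $a\sim\mathcal N(0,\Gamma_1)$, $b=\hat Ha$ and $A=H$. Since $Q=\hat H\Gamma_1\hat H$, averaging gives $k(\hat H)\le k(H)$. So $\mathbb E\Phi\ge F(Q,H)-O(\nu)$.

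It remains to show that $H$ maximizes $F(Q,\cdot)$. Let $H'\succ0$, and let $v,v'$ be the maximizers in (9) for $H,H'$ at the same $h$. Because $h-S(H)v$ is a subgradient of $f^*$ at $v$,
$$v'\cdot h-f^*(v')\le v\cdot h-f^*(v)+(v'-v)\cdot S(H)v.$$
Put $z=X^Tv+\gamma_0$ and $z'=X^Tv'+\gamma_0$, with $X,\gamma_0,h$ independent. Then $\mathbb Ezz^T=\tilde\Gamma$, so by (12) the vector $Hz$ has covariance $Q$, and $\operatorname{tr}QH^{-1}=\mathbb E\,z\cdot Hz$. Substitution in (9) gives
$$2F(Q,H')-2F(Q,H)\le\mathbb E\big[2z'\cdot Hz-z'\cdot H'z'-Hz\cdot H'^{-1}Hz\big].$$
This is at most zero by (15). ∎

To return to the storage problem, let $e=\mathbf 1/\sqrt p$ and take the cost
$$f_\kappa(y)=L\,|(\kappa e+y)_+|=\max_{v\ge0,\ |v|\le L}v\cdot(\kappa e+y).$$
We write $\operatorname{tr}Q=\rho^2$ and $\operatorname{tr}H=ps$. The substitution $v=\sqrt p\,\lambda$ turns (3) into
$$D_\kappa(Q,H)=\mathbb E\max_{v\ge0}\{2v\cdot b-v\cdot S(H)v\},\qquad b=\kappa e+h.$$
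Let $D^L_\kappa$ be the same quantity with the restriction $|v|\le L$. For the cost $f_\kappa$,
$$2F(Q,H)=D_\kappa^L(Q,H)-\operatorname{tr}QH^{-1}+\rho^2-\tau^2s.\tag{16}$$

By (7), the unrestricted maximum lies between $|b_+|^2/(\Lambda s)$ and $\Lambda|b|^2/s$, and the maximizer has norm at most $\Lambda|b|/s$. Hence
$$D_\kappa\ge\frac{\max(\kappa^2,\rho^2/2\Lambda)}{\Lambda s},\qquad 0\le D_\kappa-D^L_\kappa\le\frac{\Lambda^2\,\mathbb E|b|^3}{s^2L}\le\frac{C(\kappa+\rho)^3}{s^2L},\tag{17}$$
with $C$ depending only on $\Lambda$. The square root of the maximum is increasing in $\kappa$ and $\sqrt{\Lambda/s}$-Lipschitz in $b$. Together with the first bound in (17), this gives
$$\ell(\kappa_1)\le\ell(\kappa_2)\le\big(1+C(\kappa_2-\kappa_1)\big)^2\ell(\kappa_1)\qquad(0\le\kappa_1\le\kappa_2).\tag{18}$$
Finally, $D_\kappa(a^2Q,a'H)=a^2D_{\kappa/a}(Q,H)/a'$ for $a,a'>0$. In particular the ratio in (4) does not depend on the scale of $H$.

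*Proof of (i).* By the minimax theorem,
$$\max_{|J|\le1}\min_\mu(\Xi J)_\mu=\min\{|X^Tv|:\ v\ge0,\ e\cdot v=1\}.\tag{19}$$
We show that the right side exceeds $\kappa$. As in Rudelson and Vershynin (2008), nearly sparse vectors are treated separately.

Let $m$ be a large constant and suppose that $v$ in (19) has $|v|>m$. The unit vector $v/|v|$ has $\ell^1$ norm at most $\sqrt p/m$, so it is within $m^{-1/2}$ of its restriction to its $\lceil p/m\rceil$ largest coordinates. It is therefore within $2m^{-1/2}$ of a fixed set of $\exp(Cp\,m^{-1}\log m)$ vectors $v_0$ with $|v_0|\ge1/2$.

By (7), $\mathbb E|X^Tv_0|^2\ge|v_0|^2/\Lambda^2$. Gaussian concentration gives $|X^Tv_0|\ge1/(4\Lambda)$ except with probability $e^{-cp}$, where $c$ does not depend on $m$. For large $m$, a union bound and (8) show that with high probability all such $v$ satisfy $|X^Tv|\ge|v|/(8\Lambda)>\kappa$.

For the other vectors, use (18) to choose a constant $\kappa'>\kappa$ with $\ell(\kappa')<1$. There is then a $Q$ of unit trace with $D_{\kappa'}(Q,H)\le\operatorname{tr}QH^{-1}$ for all $H$. Apply part (a) with the cost $f_{\kappa'}$ and $\tau=0$. By (16), $\Phi\le\frac12+o(1)$ with high probability. If $u$ is the minimizer, $J=-u$ satisfies $|J|\le1+o(1)$ and $|(\kappa'e-XJ)_+|\le1/L$. Every $v$ in (19) with $|v|\le m$ then obeys
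$$(1+o(1))\,|X^Tv|\ge v\cdot XJ\ge\kappa'-m/L.$$
Choosing $L>m/(\kappa'-\kappa)$ completes the proof. ∎

*Proof of (ii).* If $\kappa>0$, use (18) to choose a constant $\kappa'\in(0,\kappa)$ with $\ell(\kappa')\ge1+\varepsilon/2$. If $\kappa=0$, put $\kappa'=0$. Let $\varepsilon'=\varepsilon/(3+\varepsilon)$ and use the cost $f_{\kappa'}$.

Consider any $Q\succ0$, with $\rho\le1$ in the case $\kappa>0$. By scaling and monotonicity in $\kappa$, for every prescribed $s$ there is an $H$ with $D_{\kappa'}-\operatorname{tr}QH^{-1}\ge\varepsilon'D_{\kappa'}$. Equations (16) and (17) give
$$2\sup_HF(Q,H)\ge\frac{\varepsilon'\max(\kappa'^2,\rho^2/2\Lambda)}{\Lambda s}-\frac{C(\kappa'+\rho)^3}{s^2L}-\tau^2s.\tag{20}$$

Suppose first that $\kappa>0$. Take $s=\varepsilon'\kappa'^2/(3\Lambda)$, then $L$ large and $\tau$ small. The right side of (20) is at least 1 for all $\rho\le1$. For $\rho>1$, take $H$ to be $1/\tau$ times the identity in (16), which gives $2F\ge1-(1+\Lambda)\tau$. By part (b), with high probability
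$$2\Phi\ge1-(1+\Lambda)\tau-o(1).$$
If a unit vector $J$ had all fields at least $\kappa$, the trial vector $u=-(\kappa'/\kappa)J$ would give $2\Phi\le(\kappa'/\kappa)^2+2|\gamma_0|$. Since $|\gamma_0|\le2\tau\sqrt\Lambda$ with high probability, the two bounds conflict for small $\tau$.

The case $\kappa=0$ needs more care, since solutions of vanishing stability must also be excluded. Take $s=\rho$ in (20). The right side becomes $\rho(\varepsilon'/2\Lambda^2-C/L-\tau^2)$, which is nonnegative for suitable constants $L,\tau>0$. The choice $u=0$ shows $\Phi\le0$. Part (b) and convex duality therefore give
$$\mathbb E\Phi\to0,\qquad\Phi=-\tfrac12\min_{v\ge0,\ |v|\le L}|X^Tv-\gamma_0|^2.\tag{21}$$
We will set aside a few patterns, show that the others leave only a very small set of solutions, and use the reserved patterns to remove that set.

Let $v$ be the minimizer of least norm in (21). For a small constant $\delta$, let $I$ consist of the $\lfloor\delta p\rfloor$ indices with the smallest $\mathbb Ev_\mu^2$, so that $\mathbb E|v_I|^2\le\delta L^2$. A bar will denote quantities computed without the patterns in $I$. Setting $v_I=0$ in (21) and using (8) gives $\mathbb E\bar\Phi\ge-C\delta$ for large $p$.

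We claim that $\bar\ell(0)\ge1+c$ if $\delta$ is small enough. The constants in this argument do not depend on $\delta$. Let $\operatorname{tr}Q=1$ and $r=(\operatorname{tr}Q^{1/2})^2/p$. As in (17), $\bar D_0(Q,H)\ge1/(4\Lambda^2s)$. If $r\le1/(8\Lambda^2)$, the choice $H=Q^{1/2}$ makes the ratio in (4) at least 2.

If $r>1/(8\Lambda^2)$, apply part (a) to $\delta Q$ and the cost $L|(y_{I^c})_+|$. It supplies an $H$ for which, with $x=\operatorname{tr}(\delta QH^{-1})$,
$$\bar D^L_0(\delta Q,H)-x\ge\tau^2s-C\delta.\tag{22}$$
Since $\bar D_0^L(\delta Q,H)\le2L\,\mathbb E|h|\le C\sqrt\delta$, we get $x\le C\sqrt\delta$. By (5), $s\ge\delta r/x\ge c\sqrt\delta$. For small $\delta$ the right side of (22) is then at least $c\sqrt\delta$, which is at least a constant multiple of $x$. The ratio in (4) is $\bar D_0(\delta Q,H)/x\ge1+c$, and the claim follows.

Fix such a $\delta$. The remaining patterns satisfy (2) with $2\Lambda$ in place of $\Lambda$. By the claim, (21) holds for them as well, with new constants $L,\tau>0$. Let $\mathcal J$ be the set of unit vectors whose fields are nonnegative outside $I$. Trial vectors $u=-aJ$ with $a\ge0$ give
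$$\bar\Phi\le-\tfrac12\Big(\sup_{J\in\mathcal J}(-\gamma_0\cdot J)\Big)_+^2.$$
Hence the Gaussian width of $\mathcal J$, conditional on the patterns, is $o(\sqrt p)$ in probability. By Sudakov's inequality, for each fixed $\eta>0$ the set $\mathcal J$ contains with high probability an $\eta$-net of size $e^{o(p)}$.

Since $\Sigma\succeq\Lambda^{-1}$, we can write $\Xi=\Xi'+\Lambda^{-1/2}G$, where $G$ has independent standard normal entries and is independent of the Gaussian matrix $\Xi'$. Condition on $\Xi'$ and on the rows of $G$ outside $I$. This fixes $\mathcal J$ and its net. As in (8), we may assume $\|\Xi'\|\le C_0\sqrt p$.

For a net point $J_0$, at least half of the indices $\mu\in I$ have $|(\Xi'J_0)_\mu|\le2C_0/\sqrt\delta$. The corresponding fields are conditionally independent, and each is below $-1$ with probability bounded away from zero. Thus, except with probability $e^{-c_1p}$, at least $c_1p$ fields are below $-1$. Here $c_1>0$ does not depend on $\eta$.

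By a union bound this holds for all net points, and then $|(XJ_0)_-|\ge\sqrt{c_1}$ for each of them. Choose $\eta=\sqrt{c_1}/(2C_0)$. By (8), every $J\in\mathcal J$ has a negative field. ∎

The theorem has a consequence that is not evident from the model. The numbers $\lambda\cdot\mathcal S(JJ^T)\lambda$ determine $\mathcal S$ on symmetric matrices. So the threshold depends on $\Sigma$ only through the variances $\operatorname{Var}(\lambda\cdot\Xi J)$, although these do not determine the distribution of the patterns.

As an application we return to independent pairs $(\xi,\xi')$ of standard Gaussian patterns. We replace the scalar overlap by an arbitrary matrix $R_{ij}=\mathbb E\,\xi_i\xi'_j$, with $\|R\|$ below a constant less than 1. Then $\mathcal S(Q)$ consists of $2\times2$ blocks with diagonal entries $\operatorname{tr}Q$ and off-diagonal entries $\operatorname{tr}QR$.

Choose a basis in which $(R+R^T)/2$ is diagonal, with eigenvalues $x_i$. Now $D_\kappa$ depends only on the diagonals of $Q$ and $H$. If $H$ is diagonal, the ratio in (4) is unchanged when $Q$ is replaced by its diagonal. If $Q$ is diagonal, a diagonal $H$ is optimal, because $(H^{-1})_{ii}\ge1/H_{ii}$. We may therefore take both matrices diagonal. At $\kappa=0$ this gives $\ell=\alpha/\alpha_c$ with
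$$\alpha_c^{-1}=\inf_{(Q_i)}\ \sup_{(H_i)}\ \frac{d\big([xQ],[xH]\big)}{[Q/H]}.\tag{23}$$
Here $[\,\cdot\,]$ is the average over $i$, the numbers $Q_i,H_i$ are positive with $[Q]=[H]=1$, and
$$d(q,r)=\frac14+\frac\theta{2\pi}+\frac{1-qr}{1-r^2}\,\frac{\arccos q-2\theta}{2\pi},\qquad\theta=\arctan\frac{r-q}{\sqrt{1-q^2}}.\tag{24}$$

To obtain (24), note that $2d$ is the mean of
$$\psi(y)=\max_{\lambda\in\mathbb R_+^2}\{2\lambda\cdot y-\lambda_1^2-\lambda_2^2-2r\lambda_1\lambda_2\}$$
for standard normal $y_1,y_2$ with correlation $q$. On two sectors, each of probability $1/4+\theta/2\pi$, the function $\psi$ equals $y_1^2$ and $y_2^2$ respectively. On a sector of probability $(\arccos q-2\theta)/2\pi$ it equals $(y_1^2-2ry_1y_2+y_2^2)/(1-r^2)$. Elsewhere it vanishes. Since $\psi$ is continuously differentiable and homogeneous of degree two, integration by parts gives $2\mathbb E\psi=\mathbb E(\partial_1^2+\partial_2^2+2q\,\partial_1\partial_2)\psi$. This is (24).

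If all $x_i$ are equal, then $q=r$ and $\theta=0$, and (23) reduces to (1). The antisymmetric part of $R$ has no effect, but the spread of the $x_i$ does. Suppose that three quarters of them are close to $1$ and the rest are close to $-1$. The overlap within each pair is then close to $1/2$, for which (1) would give $\alpha_c\approx12/5$. Yet the first group of inputs alone stores nearly $3N$ patterns.

To summarize, we have proved that the load (4) locates the storage threshold at every $\kappa\ge0$ for all Gaussian ensembles satisfying (2). Correlations between patterns, between inputs, and mixtures of the two are covered by one formula. Once the correlations differ from input to input, the matrix of overlaps no longer suffices to predict the capacity.

Several questions remain open. The symmetry $X\mapsto-X$ removed the mixed response $K$ from (13), so patterns with a general mean may need further order parameters. Negative stabilities and binary couplings lack the convexity used here. The sliding windows of a single sequence, which motivated López *et al*, also lie outside the theorem: their covariance has norm of order $p$, and their outputs depend on the inputs.
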